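\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathcal{E}}
\newcommand{\rc}{r_{cx}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1\,:}}
\begin{document}
\title{The critical temperature for the Riemannian barycentre of a Gibbs distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The critical temperature for Riemannian barycentres}
\institute{}
\maketitle

\begin{abstract}
Let $M$ be a complete $n$-dimensional Riemannian manifold, with bounded curvature and positive injectivity radius, and $U$ a measurable function with $\mu\,d^2(x,x^*)\leq 2(U(x)-U(x^*))\leq L\,d^2(x,x^*)$. For twice-differentiable $U$ on a simply-connected compact symmetric space, Said and Manton showed that the Gibbs distribution $P_T\propto\exp(-U/T)$ has a unique barycentre, equal to $x^*$ if $U$ is symmetric about $x^*$, when $T$ is below a threshold which is exponentially small in $n$. Here, the same conclusion is proved on any $M$ as above, for all $T\leq \mu\,\rc^2/(n\ell)$, where $\rc$ is Afsari's convexity radius and $\ell\sim\log(L/\mu)$ is explicit and independent of $n$. For every $\delta<\rc$, the variance function of $P_T$ is strongly convex on $B(x^*,\delta)$ when $T\leq\mu(\rc-\delta)^2/(n\ell)$. Matching counterexamples are constructed. On every compact symmetric space, the critical temperature, up to which the barycentre is guaranteed to equal $x^*$, is $(1+o(1))\,\mu\,\rc^2/(n\log(L/\mu))$ as $L/\mu\to\infty$, uniformly in the space and in its dimension.
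\keywords{Riemannian barycentre $\cdot$ Gibbs distribution $\cdot$ cut locus $\cdot$ global optimisation.}
\end{abstract}

A probability distribution on a Riemannian manifold $M$ has exactly one barycentre if its support lies in a ball of radius less than $\rc$ (see~\cite{karcher,kendall,afsari}). It is not enough that most of the mass should lie in this ball. On a compact manifold, one atom of arbitrarily small weight can destroy uniqueness~\cite{hl}. For distributions with full support, criteria are available in special situations, such as the circle~\cite{charlier}, or radially decreasing densities on symmetric spaces~\cite{aveni}.

Said and Manton~\cite{sm} considered the Gibbs distribution $P_T\propto\exp(-U/T)$, where $U$ is a $C^2$ function on a simply-connected compact symmetric space, with a unique and non-degenerate global minimum $x^*$ (see also the journal version~\cite{smj}). For $\delta<\frac12\rc$, they found an explicit temperature below which the variance function of $P_T$ is strongly convex on $B(x^*,\delta)$, and the barycentre $\bar x_T$ is unique. If $U$ is also symmetric about $x^*$, then $\bar x_T=x^*$, so that $U$ can be minimised by averaging samples. However, the temperature given in~\cite{sm} decreases exponentially with the dimension $n$.

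How low does the temperature really have to be? The present work shows that the correct order is $1/n$, and finds the leading constant for badly conditioned $U$. Proposition~\ref{prop:convexity}, in Section~\ref{sec:convexity}, gives the sufficient temperature. It applies to every $\delta<\rc$, without requiring $M$ to be symmetric, simply-connected or compact, or $U$ to be continuous. Proposition~\ref{prop:sharp}, in Section~\ref{sec:sharp}, gives the matching counterexamples. The two are combined in Proposition~\ref{prop:main}, in Section~\ref{sec:opt}. Proofs begin in Section~\ref{sec:proofs}.

\section{Concentration of the Gibbs distribution}\label{sec:concentration}
Let $M$ be a complete connected Riemannian manifold of dimension $n\geq2$, with bounded sectional curvature and injectivity radius $\inj\,M>0$. If $\kappa^2$ is an upper bound on the sectional curvature, put, as in~\cite{afsari},
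$$
\rc=\tfrac12\min\{\inj\,M,\ \pi/\kappa\}
$$
This is assumed finite, which can always be arranged by taking $\kappa>0$. Fix $k\geq1$ such that the sectional curvature is at least $-(k\pi/2\rc)^2$. For a compact symmetric space, $\kappa^2$ will be the maximum sectional curvature, and $k=1$.

The barycentres of a distribution $P$ are the global minimisers of its variance function
$$
\E(x)=\int_M f_z(x)\,P(dz)\qquad\mbox{where } f_z(x)=\tfrac12\,d^2(x,z)
$$
Fix $x^*\in M$ and write $r(z)=d(x^*,z)$. For $0<\mu\leq L$, let $\mathcal U(\mu,L)$ be the class of Borel functions $U$ on $M$ such that
\begin{equation}\label{eq:class}
\mu\,r^2(z)\,\leq\,2\left(U(z)-U(x^*)\right)\,\leq\,L\,r^2(z)\qquad\mbox{for all } z\in M
\end{equation}
Such a function may have any number of local minima. If $M$ is compact, every $C^2$ function with a unique and non-degenerate global minimum at $x^*$ belongs to one of these classes. For $U\in\mathcal U(\mu,L)$, denote by $\E_T$ the variance function of
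$$
P_T(dz)=Z^{-1}\exp\left(-U(z)/T\right)\vol(dz)
$$
where $Z$ is the normalising constant. The results will be expressed in terms of
\begin{equation}\label{eq:ell}
K=L/\mu\qquad \lambda=\log K+27k\qquad \ell=\lambda+2\log(2\lambda)
\end{equation}
and of the following radius and temperatures, where $0<\delta<\rc$,
\begin{equation}\label{eq:temps}
\rho_T=\left(\frac{n\ell\,T}{\mu}\right)^{1/2}\qquad
T_o=\frac{\mu\,\rc^2}{n\ell}\qquad
T_\delta=\frac{\mu\,(\rc-\delta)^2}{n\ell}
\end{equation}
Thus, $T\leq T_o$ means $\rho_T\leq\rc$, and $T\leq T_\delta$ means $\rho_T+\delta\leq\rc$.

Rescaling the metric changes neither $P_T$ nor its barycentres, and leaves $K$, $k$, $T_o$ unchanged. The metric will be called \emph{normalised} if $\rc=\pi/2$. In this case, for a locally Lipschitz function $\psi\geq0$, define
\begin{equation}\label{eq:N}
N(\psi)=\int_M e^{3k(2+r)}\left(4n\,\psi+|\nabla\psi|\right)d\vol
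\end{equation}
The first proposition says that little of $P_T$ lies beyond the radius $\rho_T$, in terms of mass and also in terms of density.

\begin{proposition}\label{prop:concentration}
Assume the metric is normalised, $U\in\mathcal U(\mu,L)$ and $T\leq T_o$. Put $R=\rho_T(1-1/\ell)^{1/2}$ and $S=\max\{R,\pi/4\}$.\\[0.1cm]
\textbf{(i)} The tail of $P_T$ satisfies
\begin{equation}\label{eq:tau}
\int_{\{r\geq R\}}\left(1+r/\rho_T\right)dP_T\,\leq\,\frac1{100\,\ell}
\end{equation}
\textbf{(ii)} There is a locally Lipschitz $\psi\geq0$ on $M$, with $N(\psi)\leq\rho_T/(10\,\ell)$, which bounds the density of $P_T$ from above on $\{r\geq S\}$.
\end{proposition}

\section{Convexity and uniqueness}\label{sec:convexity}
For a continuous function $F$ and a real number $c$, the statement that $\nabla^2F\geq c$ on an open set will mean that $F(\gamma(t))-ct^2/2$ is convex, for each unit-speed geodesic $\gamma$ in this set. For $c>0$, this is strong convexity.

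In~\cite{sm}, the Hessian of $\E_T$ is found by differentiating under the integral, and then split into a near part and a far part. The splitting is retained here. However, on a general manifold, the cut locus adds a negative term to the Hessian. For compact manifolds, and densities continuous near the cut locus, this term is identified in~\cite{hlw,qyy}. The following lemma bounds the whole Hessian from below, with explicit dependence on the dimension.

\begin{lemma}\label{lem:cut}
Assume the metric is normalised. Let $p$ be measurable with $0\leq p\leq\psi$, where $\psi$ is locally Lipschitz and $N(\psi)<\infty$. Then $F(x)=\int_Mf_z(x)\,p(z)\,\vol(dz)$ satisfies
$$
\nabla^2F\geq-N(\psi)\qquad\mbox{on } B(x^*,2)
$$
\end{lemma}
The proof needs no description of the cut locus. It controls second derivatives of $f_z(x)$ in $x$ by the Laplacian in $z$, which can be integrated by parts. The positive measure obtained by subtracting this Laplacian from its upper bound is also used in~\cite{qyy}. The lemma leads to a version of Afsari's theorem for distributions with tails.

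\begin{corollary}\label{cor:afsari}
Assume the metric is normalised, and let $0<R<\pi/2$. Let $P$ be a probability distribution whose restriction to $\{r\geq R\}$ has a density bounded by a locally Lipschitz $\psi\geq0$. If $N(\psi)\leq\frac12\cos R$, then $P$ has a unique barycentre, which lies in $B(x^*,\pi/2)$.
\end{corollary}
No condition is imposed on $P$ inside $B(x^*,R)$, and $\E$ need not be convex on this ball. Convexity is replaced by a variance inequality. For distributions without tails, variance inequalities on the full range of radii were recently obtained in~\cite{bbs,schotz}.

It is now possible to state the main positive result. Roughly, $P_T$ behaves as if it were supported in $B(x^*,\rho_T)$. The metric is no longer assumed normalised.

\begin{proposition}\label{prop:convexity}
Let $M$ be as in Section~\ref{sec:concentration}, and $U\in\mathcal U(\mu,L)$.\\[0.1cm]
\textbf{(i)} If $T\leq T_o$, then $P_T$ has a unique barycentre $\bar x_T$, and
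\begin{equation}\label{eq:location}
d(\bar x_T,x^*)<\left(n\ell\,T/\mu\right)^{1/2}
\end{equation}
\textbf{(ii)} If $0<\delta<\rc$ and $T\leq T_\delta$, then $\E_T$ is strongly convex on $B(x^*,\delta)$, with
\begin{equation}\label{eq:strong}
\nabla^2\E_T\,\geq\,\frac{\rc-\delta-\rho_T}{2\rc}+\frac{\rho_T}{4\ell\,\rc}
\end{equation}
\end{proposition}

\section{Sharpness of $T_o$ and $T_\delta$}\label{sec:sharp}
The threshold defined in Section 3 of~\cite{sm} is at most
\begin{equation}\label{eq:old}
\mu_{\min}\,\rc^2\,\left(2/\pi\right)^{2n}\left(\mu_{\min}/\mu_{\max}\right)^n
\end{equation}
as follows from the formula for $T^1_\delta$ given there. Here, $\mu_{\min}$ and $\mu_{\max}$ are constants for which (\ref{eq:class}) holds on some ball $B(x^*,b)$. If $U_b$ is the infimum of $U-U(x^*)$ outside this ball, then (\ref{eq:class}) holds everywhere with
$$
\mu=\min\{\mu_{\min},\,2U_b/(\mathrm{diam}\,M)^2\}\qquad L=\max\{\mu_{\max},\,2(\sup U-U(x^*))/b^2\}
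$$
In (\ref{eq:temps}), the two exponential factors of (\ref{eq:old}) have given way to $1/(n\ell)$. Similarly, the bound on $d(\bar x_T,x^*)$ in~\cite{sm} is of order $T^{1/4}$, with a constant exponential in $n$, while (\ref{eq:location}) is of order $(nT)^{1/2}$.

To see that little room is left for improvement, define
$$
\ell_-=\log K-3\log\log K-20
$$
The next proposition shows that each conclusion of Proposition~\ref{prop:convexity} becomes false if $\ell$ is replaced by $\ell_-$, although $\ell/\ell_-\to1$ as $K\to\infty$.

\begin{proposition}\label{prop:sharp}
Let $M$ be any compact Riemannian symmetric space of dimension $n\geq2$, and assume $\log K\geq75$. Let $0<\rho\leq\rc$ and $T=\mu\rho^2/(n\ell_-)$. Each of the following holds for some smooth $U\in\mathcal U(\mu,L)$.\\[0.1cm]
\textbf{(i)} Every barycentre of $P_T$ is at distance greater than $\rho$ from $x^*$.\\[0.1cm]
\textbf{(ii)} (For $M$ simply-connected and $\rho<\rc$) $\E_T$ is not convex on $B(x^*,\rc-\rho)$.\\[0.1cm]
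\textbf{(iii)} (For $\rho=\rc$) $U$ is invariant by geodesic symmetry about $x^*$, but $x^*$ is not a barycentre of $P_T$. In addition, $P_{T'}$ has more than one barycentre, for some $T'\leq T$.
\end{proposition}
The numerical constants $27$, $20$ and $75$ have not been optimised. Sharpness refers to the worst case over $\mathcal U(\mu,L)$, and a particular $U$ may allow higher temperatures.

\section{Global optimisation}\label{sec:opt}
Say that $U$ is \emph{symmetric about} $x^*$ if it is invariant under a group of isometries which fix $x^*$, and whose derivatives at $x^*$ have no common non-zero fixed vector. On a symmetric space, this holds if $U$ is invariant by geodesic symmetry about $x^*$.

For a compact symmetric space, define the \emph{critical temperature} $T_c$ to be the supremum of all $T_1$ with the following property\,: for every $T\leq T_1$, and every $U\in\mathcal U(\mu,L)$ invariant by geodesic symmetry about $x^*$, the only barycentre of $P_T$ is $x^*$.

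\begin{proposition}\label{prop:main}
\textbf{(i)} Let $M$ be as in Section~\ref{sec:concentration}. If $U\in\mathcal U(\mu,L)$ is symmetric about $x^*$, and $T\leq T_o$, then $x^*$ is the unique barycentre of $P_T$.\\[0.1cm]
\textbf{(ii)} If $M$ is a compact symmetric space of dimension $n\geq2$, and $\log K\geq75$, then
$$
\frac{\mu\,\rc^2}{n\ell}\,\leq\,T_c\,\leq\,\frac{\mu\,\rc^2}{n\ell_-}
$$
In particular, with an absolute implied constant,
\begin{equation}\label{eq:critical}
T_c=\frac{\mu\,\rc^2}{n\log K}\left(1+O\!\left(\frac{\log\log K}{\log K}\right)\right)
\end{equation}
\end{proposition}
To leading order, $T_c$ therefore depends on $M$ only through $n$ and $\rc$. The diameter, the volume and the rank play no role.

\step{Example 1} consider the principal subspace problem, as in~\cite{sm}. Let $M$ be the Grassmann manifold of orthogonal projectors of rank $p$ in $\mathbb C^q$ or $\mathbb R^q$, with $n\geq2$. The real case is not simply-connected, and is not covered by~\cite{sm}. Take $d^2=\sum\theta_j^2$, where the $\theta_j$ are the principal angles, so that $\rc=\pi/4$. Let $U(x)=-\mathrm{tr}(Cx)$, where $C$ is self-adjoint with eigenvalues $c_1\geq\ldots\geq c_q$ and gap $g=c_p-c_{p+1}>0$. In an eigenbasis of $C$,
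$$
U(x)-U(x^*)=\sum_{i\leq p}c_i(1-x_{ii})-\sum_{i>p}c_i\,x_{ii}
$$
and $\sum_{i\leq p}(1-x_{ii})=\sum_{i>p}x_{ii}=\sum\sin^2\theta_j$. Hence (\ref{eq:class}) holds with $\mu=8g/\pi^2$ and $L=2(c_1-c_q)$. The principal subspace is the unique barycentre whenever $T\leq g/(2n\ell)$.

\step{Example 2} on the unit spheres $S^n$, the order $1/n$ is necessary for every $K>1$. Choose a $C^1$ function $u$ on $[0,\pi]$, with $\mu t^2\leq2u(t)\leq Lt^2$ and $u'(\pi/2)<0$. Let $U=u(r)$ and $T=b/(n-1)$. Under $P_T$, the density of $r$ is proportional to $\exp((n-1)\varphi)$, where $\varphi(t)=\log\sin t-u(t)/b$. Fix $b$ so large that the maximum of $\varphi$ over $(0,\pi/2]$ is at $\pi/2$. Since $\varphi'(\pi/2)>0$, the global maximisers of $\varphi$ form a compact subset of $(\pi/2,\pi)$, near which $r$ concentrates as $n\to\infty$. Therefore,
$$
\E_T(x^*)-\E_T(-x^*)=\pi\int(r-\pi/2)\,dP_T>0
$$
for large $n$, and so $T_c\leq b/(n-1)$.

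\medskip
The black-box algorithm of~\cite{sm} recursively averages Metropolis--Hastings samples from $P_T$, and the available bound on the mixing rate deteriorates exponentially in $1/T$. Proposition~\ref{prop:main} says how high $T$ may be taken without moving the target of this algorithm. The convergence of the recursion itself is a separate question, not treated here.

\section{Proofs}\label{sec:proofs}
In all the proofs, $U(x^*)=0$ and the metric is normalised. Thus, $\inj\,M\geq\pi$, and the sectional curvature lies in $[-k^2,1]$.

\subsection{Comparison inequalities}
The volume, Hessian and Rauch comparison theorems are used in their usual forms~\cite{chavel}. By volume comparison, for measurable $g\geq0$,
\begin{equation}\label{eq:bishop}
\int_Mg(r)\,d\vol\,\leq\,\int_{\mathbb R^n}g(|v|)\,e^{(n-1)k|v|}\,dv
\end{equation}
and the exponential factor can be omitted in non-negative curvature. Also, a Euclidean ball of radius $\sigma$ contains a cube of side $2\sigma/\sqrt n$. Therefore, for $\sigma\leq1/2$,
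\begin{equation}\label{eq:gunther}
\vol\,B(x,\sigma)\,\geq\,\left(\frac{\sin\sigma}{\sigma}\right)^{n}\left(\frac{2\sigma}{\sqrt n}\right)^{n}\geq\,\left(\frac{e\,\sigma^2}{n}\right)^{n/2}
\end{equation}

Throughout, $\theta=d(x,z)$. Where $\theta<\pi$, the function $f_z(x)$ is smooth in $(x,z)$, and
\begin{equation}\label{eq:hess}
\nabla f_z(x)=-\Exp_x^{-1}(z)\qquad\nabla^2f_z(x)\geq\theta\cot\theta
\end{equation}
The function $\theta\cot\theta$ is decreasing and concave on $[0,\pi)$. In particular,
\begin{equation}\label{eq:cot}
\theta\cot\theta\leq\min\left\{1,\tfrac\pi2\left(\tfrac\pi2-\theta\right)\right\}\ \mbox{ on }[0,\pi)\,;\quad
\theta\cot\theta\geq1-\tfrac2\pi\,\theta\ \mbox{ on }[0,\tfrac\pi2]
\end{equation}

Next, let $c_z=\cos\min\{d(\cdot,z),\pi\}$. On $B(z,\pi)$, this function is smooth. By Hessian comparison, and since $k\coth(k\theta)\sin\theta\leq k+1$, it satisfies $-2k\leq\nabla^2c_z\leq-c_z$ there. Its gradient has norm $\sin\theta$, which tends to $0$ at the boundary of $B(z,\pi)$, and $c_z=-1$ outside this ball. Thus, $c_z$ is $C^1$ on $M$, and $\nabla c_z$ is locally Lipschitz along any smooth curve $c$, with
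\begin{equation}\label{eq:cz}
|\nabla c_z|\leq1\qquad|\nabla_{\dot c}\nabla c_z|\leq2k\,|\dot c|\quad\mbox{almost everywhere}
\end{equation}
If $v\in T_xM$ is a unit vector, $\phi(t)=c_z(\Exp_x(tv))$ therefore has a Lipschitz derivative, and $\phi''+\phi\leq0$ almost everywhere. For $0\leq t\leq\pi$, it follows that
$$
\phi(t)-\phi(0)\cos t-\phi'(0)\sin t=\int_0^t\sin(t-\sigma)\,(\phi''+\phi)(\sigma)\,d\sigma\leq0
$$
For $\theta<\pi$ and $y=\Exp_x(tv)$, this is the cosine comparison inequality
\begin{equation}\label{eq:hinge}
\frac{\theta}{\sin\theta}\,c_z(y)\,\leq\,\theta\cot\theta\,\cos t-\langle\nabla f_z(x),v\rangle\sin t
\end{equation}
The function $\frac12\arccos^2$ is convex, a fact used for barycentres on spheres in~\cite{eltzner}. Its derivative at $\cos\theta$ is $-\theta/\sin\theta$. Since $f_z(y)\geq\frac12\arccos^2c_z(y)$, (\ref{eq:hinge}) gives
\begin{equation}\label{eq:pointwise}
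f_z(y)-f_z(x)\,\geq\,(1-\cos t)\,\theta\cot\theta+\langle\nabla f_z(x),v\rangle\sin t
\end{equation}

Finally, let $P_0$ be a measure of mass $m$ carried by $B(x^*,R)$, where $R<\pi/2$, and let $\E_0$ be its variance function. If $r(x)\leq\pi/2$, then $\E_0$ is smooth near $x$. Put
$$
G=\nabla\E_0(x)\qquad h=\int\theta\cot\theta\;P_0(dz)
$$
Integrating (\ref{eq:pointwise}) yields, for $0\leq t\leq\pi$,
\begin{equation}\label{eq:variance}
\E_0(\Exp_x(tv))-\E_0(x)\,\geq\,(1-\cos t)\,h+\langle G,v\rangle\sin t
\end{equation}
Choose a unit vector $v_o$ with $x^*=\Exp_x(r(x)v_o)$. For $y=x^*$ and $z\in B(x^*,R)$, the left-hand side of (\ref{eq:hinge}) is at least $\cos R$. Therefore,
\begin{equation}\label{eq:centre}
m\cos R\,\leq\,h\cos r(x)-\langle G,v_o\rangle\sin r(x)
\end{equation}
No novelty is claimed for these inequalities. Integrated cosine comparisons of this kind are also used in~\cite{bbs}.

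\subsection{Proof of Proposition \ref{prop:concentration}}
Write $\rho=\rho_T\leq\pi/2$ and $y=r/\rho$. Since $27k\leq\lambda\leq\ell\leq2\lambda$, (\ref{eq:ell}) implies
\begin{equation}\label{eq:ellbound}
e^{-\ell}\leq K^{-1}\ell^{-2}e^{-27k}
\end{equation}
Condition (\ref{eq:class}) reads $n\ell y^2/2\leq U/T\leq nK\ell y^2/2$. In particular, $U/T\leq n/2$ on the ball with centre $x^*$ and radius $\rho/\sqrt{K\ell}\leq1/2$. By (\ref{eq:gunther}),
\begin{equation}\label{eq:Z}
Z\geq\left(\frac{\rho^2}{nK\ell}\right)^{n/2}
\end{equation}
For $b>0$, the density of $P_T$ is bounded on $\{r\geq b\}$ by
$$
\psi_b=Z^{-1}\exp\left(-\tfrac n2(\ell-4k)\,b^2/\rho^2-2nk\,y^2\right)
$$
Both parts of the proposition will follow from the estimate
\begin{equation}\label{eq:Theta}
\Theta:=\int_Me^{3kr}(1+y)\,\psi_R\;d\vol\,\leq\,\frac{2\,e^{-12k}}{n\ell}
\end{equation}

\step{Proof of the estimate} note that $(n+2)k\rho+1\leq4nk$ and $4y-2y^2\leq4-y^2$. Using $1+y\leq e^y$ and (\ref{eq:bishop}),
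$$
\int_Me^{3kr}(1+y)\,e^{-2nky^2}d\vol\leq\rho^n\int_{\mathbb R^n}e^{nk(4-|v|^2)}dv\leq\left(\frac{\pi e^{8k}\rho^2}{n}\right)^{n/2}
$$
Moreover, $(\ell-4k)R^2/\rho^2\geq\ell-4k-1$. With (\ref{eq:Z}), (\ref{eq:ellbound}) and $\pi e\leq e^{3k}$, this gives
$$
\Theta\leq\left(\pi K\ell\,e^{12k+1-\ell}\right)^{n/2}\leq\left(\ell\,e^{12k}\right)^{-n/2}
$$
Now, (\ref{eq:Theta}) follows because $B^{n/2}\geq nB/2$ whenever $B\geq e$.

\step{Proof of (i)} the left-hand side of (\ref{eq:tau}) is at most $\Theta\leq e^{-12}/\ell$.\done

\step{Proof of (ii)} take $\psi=\psi_S$. Since $\frac n2(\ell-4k)R^2/\rho^2\geq1$,
$$
\psi_S/\psi_R\leq\exp\left(1-S^2/R^2\right)\leq R^2/S^2\leq16\rho^2/\pi^2
$$
Also, $|\nabla\psi|\leq4nky\,\psi/\rho$, so $4n\psi+|\nabla\psi|\leq2\pi nk(1+y)\psi/\rho$. Therefore,
$$
N(\psi)\leq e^{6k}\cdot\frac{2\pi nk}{\rho}\cdot\frac{16\rho^2}{\pi^2}\cdot\Theta\leq\frac{64}{\pi}\,k\,e^{-6k}\,\frac\rho\ell\leq\frac{\rho}{10\,\ell}
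$$
as required.\done

\section{Proof of Lemma \ref{lem:cut}}
Let $\gamma:\mathbb R\to M$ be a unit-speed geodesic, and $I$ an open interval with $\gamma(I)\subset B(x^*,2)$. On the Riemannian product $I\times M$, consider
$$
u(t,z)=\tfrac12\,d^2(\gamma(t),z)\qquad a(z)=2+r(z)\qquad A(z)=e^{ka(z)}
$$
The function $u$ is locally Lipschitz, and $|\nabla_zu|\leq d(\gamma(t),z)\leq a$. Second derivatives of $u$ are taken in the sense of distributions. In inequalities between measures, a function standing alone is a density with respect to $dt\,\vol(dz)$. The proof rests on two claims.

\step{First claim} the Hessian of $u$ is a tensor-valued Radon measure, and $A\,\mathrm{Id}-\nabla^2u$ is positive semidefinite.

\step{Second claim} if $\beta$ is the total variation measure of $\partial_t\nabla_zu$, then $-\partial_t^2u\leq\frac32A\beta$.

\medskip
Admit these for the moment. By the first claim,
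$$
\alpha=A-\partial_t^2u\qquad\mbox{and}\qquad\nu=nA-\Delta_zu
$$
are positive measures. They are the traces of the two diagonal blocks of $A\,\mathrm{Id}-\nabla^2u$, and $\beta$ is the norm of its off-diagonal block. Their densities with respect to a common dominating measure therefore satisfy $\beta^2\leq\alpha\nu$. By the second claim,
$$
\alpha\,\leq\,A+\tfrac32A\beta\,\leq\,A+\tfrac12\alpha+\tfrac98A^2\nu
$$
All these measures are locally finite, so rearranging gives
\begin{equation}\label{eq:transfer}
-\partial_t^2u\,\leq\,A+\tfrac94A^2\nu
\end{equation}

Let $\chi\geq0$ be smooth with compact support in $I$, and $g:M\to[0,1]$ be continuous with compact support. Integrate (\ref{eq:transfer}) against $\chi(t)\psi(z)g(z)$. The right-hand side of (\ref{eq:transfer}) is a positive measure. On that side, $g$ may thus be replaced by a compactly supported $1$-Lipschitz function $\zeta_j:M\to[0,1]$, equal to $1$ on $B(x^*,j)$, for any large $j$. Integration by parts in $z$ gives
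$$
\int\chi A^2\psi\zeta_j\,d\nu=\iint\chi\left[nA^3\psi\zeta_j+\langle\nabla_zu,\nabla(A^2\psi\zeta_j)\rangle\right]dt\,d\vol
$$
The term containing $\nabla\zeta_j$ tends to $0$ as $j\to\infty$, because $aA^2\psi$ is integrable. Hence,
$$
-\iint\chi''u\,\psi g\;dt\,d\vol\,\leq\,\int\chi\,dt\,\int_M\left[A\psi+\tfrac94\left(nA^3\psi+a\,|\nabla(A^2\psi)|\right)\right]d\vol
$$
Since $|\nabla A^2|\leq2kA^2$ and $a\leq ka\leq A/3$, the expression in square brackets is at most
$$
A^3\left[\left(\tfrac52+\tfrac94n\right)\psi+\tfrac34|\nabla\psi|\right]\leq A^3\left[4n\psi+|\nabla\psi|\right]
$$
whose integral is $N(\psi)$. Finally, choose a sequence of functions $g$ such that $\psi g\to p$ almost everywhere. By dominated convergence,
$$
-\int\chi''(t)\,F(\gamma(t))\,dt\leq N(\psi)\int\chi(t)\,dt
$$
As $F\circ\gamma$ is continuous, $F(\gamma(t))+N(\psi)t^2/2$ is convex on $I$.\done

\step{Proof of first claim} fix $(t,z)$, and a minimising geodesic $c:[0,1]\to M$ from $\gamma(t)$ to $z$. For $(\xi,w)\in\mathbb R\times T_zM$, let $Y$ be the vector field along $c$ which, in a parallel frame, interpolates linearly between $\xi\dot\gamma(t)$ and $w$. The energy (half the integral of the squared speed) of the curve $\sigma\mapsto\Exp_{c(\sigma)}Y(\sigma)$ is a smooth function of $(\xi,w)$. It is at least $u(t+\xi,\Exp_zw)$, with equality at the origin. By the second variation formula, its Hessian at the origin is at most
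$$
\int_0^1\left(|\nabla_\sigma Y|^2+k^2a^2|Y|^2\right)d\sigma\leq\left(2+\tfrac12k^2a^2\right)\left(\xi^2+|w|^2\right)\leq A\left(\xi^2+|w|^2\right)
$$
Thus, at every point, $u$ has a smooth upper support function with Hessian at most $A$. It follows that $u$ is locally semiconcave (this is the standard argument for the squared distance, see Section 3 of~\cite{cms}). The Hessian of a locally semiconcave function is a Radon measure, whose singular part is negative semidefinite, and whose absolutely continuous part is the pointwise Hessian, defined almost everywhere. The latter is at most $A$, because of the support functions.\done

\step{Proof of second claim} let $t$ and $t+\eta$ belong to $I$, where $0<\eta<\pi$. Let $z$ lie outside the cut loci of $\gamma(t)$ and $\gamma(t+\eta)$, which excludes a set of zero volume. Put
$$
w_0=\Exp_z^{-1}\gamma(t)=-\nabla_zu(t,z)\qquad w_1=\Exp_z^{-1}\gamma(t+\eta)=-\nabla_zu(t+\eta,z)
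$$
and $w_\sigma=(1-\sigma)w_0+\sigma w_1$ for $\sigma\in[0,1]$, so that $|w_\sigma|\leq a$. Let $c(\sigma)$ and $V(\sigma)$ be the position and velocity, at time $1$, of the geodesic with initial velocity $w_\sigma$. Then $\dot c=J(1)$ and $\nabla_\sigma V=J'(1)$, where $J$ is the Jacobi field along this geodesic with $J(0)=0$ and $J'(0)=w_1-w_0$. The curvature bounds give $|J''|\leq k^2a^2|J|$, and therefore
\begin{equation}\label{eq:jacobi}
|V|\leq a\qquad|\dot c|\leq\frac{\sinh ka}{ka}\,|w_1-w_0|\qquad|\nabla_\sigma V|\leq\cosh(ka)\,|w_1-w_0|
\end{equation}
By the first variation formula,
$$
\partial_tu(t,z)=\langle V(0),\dot\gamma(t)\rangle\qquad\partial_tu(t+\eta,z)=\langle V(1),\dot\gamma(t+\eta)\rangle
$$
To compare these two numbers, let $q=\gamma(t+\eta/2-\pi/2)$ and $X=-\nabla c_q$. Since $\inj\,M\geq\pi$, the vector field $X$ equals $\cos(\eta/2)\,\dot\gamma$ at both $\gamma(t)$ and $\gamma(t+\eta)$. By (\ref{eq:cz}) and (\ref{eq:jacobi}), the function $\sigma\mapsto\langle V(\sigma),X(c(\sigma))\rangle$ has Lipschitz constant at most $(\cosh ka+2\sinh ka)|w_1-w_0|$. Consequently,
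\begin{equation}\label{eq:differences}
\cos(\eta/2)\,|\partial_tu(t+\eta,z)-\partial_tu(t,z)|\,\leq\,\tfrac32A\,|\nabla_zu(t+\eta,z)-\nabla_zu(t,z)|
\end{equation}

Let $\varphi\geq0$ be smooth with compact support in $I\times M$, and $\eta$ be small. The difference on the right of (\ref{eq:differences}) is the integral, over $\sigma\in[0,\eta]$, of the translates in $t$ of the measure $\partial_t\nabla_zu$. As $A$ does not depend on $t$,
$$
-\cos(\eta/2)\iint\varphi\;\frac{\partial_tu(t+\eta,z)-\partial_tu(t,z)}{\eta}\;dt\,d\vol\,\leq\,\tfrac32\int A\,\varphi_\eta\,d\beta
$$
where $\varphi_\eta(t,z)=\eta^{-1}\int_0^\eta\varphi(t-\sigma,z)\,d\sigma$. As $\eta\to0$, the difference quotient tends to $\partial_t^2u$ in the sense of distributions. Also, $\varphi_\eta\to\varphi$ uniformly, with supports in a fixed compact set. This proves the claim.\done

\section{Proof of Corollary \ref{cor:afsari}}
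Let $P_0$ and $P_1$ be the restrictions of $P$ to $\{r<R\}$ and $\{r\geq R\}$, so $\E=\E_0+\E_1$. Put $m=P_0(M)$ and $\varepsilon=\int(2+r)\,dP_1$. Since $2+r\leq e^{3k(2+r)}/100$ and $n\geq2$,
$$
1-m\,\leq\,\varepsilon\,\leq\,N(\psi)/800\,\leq\,10^{-3}\cos R
$$
The triangle inequality gives $f_z(y)\geq f_z(x)-d(x,z)\,d(x,y)$. Therefore,
\begin{equation}\label{eq:lip}
\E_1(y)\geq\E_1(x)-\varepsilon\,d(x,y)\qquad\mbox{for } x\in B(x^*,2),\ y\in M
\end{equation}
In particular, $\E_1$ is $\varepsilon$-Lipschitz on $B(x^*,2)$.

Let $x$ minimise $\E$ over the compact ball $\{r\leq\pi/2\}$, and use the notation of (\ref{eq:variance}) and (\ref{eq:centre}). A small displacement from $x$ in the direction $v_o$ remains in this ball, so $\langle G,v_o\rangle\geq-\varepsilon$. By (\ref{eq:centre}),
$$
h\cos r(x)\geq m\cos R-\varepsilon\geq0.99\cos R
$$
It follows that $r(x)<\pi/2$. Thus, $x$ is a local minimum of $\E$, and
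$$
h\geq0.99\cos R\qquad|G|\leq\varepsilon
$$
It remains to show that $\E(y)>\E(x)$ for every $y\neq x$ in $M$. Write $y=\Exp_x(tv)$, with $t=d(x,y)$ and $|v|=1$.

\step{First case} $t\leq0.4$. By Lemma~\ref{lem:cut}, $\sigma\mapsto\E_1(\Exp_x(\sigma v))+N(\psi)\sigma^2/2$ is convex for $|\sigma|<2-\pi/2$, an interval which contains $t$. Its right derivative at $0$ is at least $-\langle G,v\rangle$, because $x$ is a local minimum of $\E$. Hence,
$$
\E_1(y)-\E_1(x)\geq-\langle G,v\rangle\,t-N(\psi)\,t^2/2
$$
Adding (\ref{eq:variance}), and using $1-\cos t\geq0.49\,t^2$,
\begin{align*}
\E(y)-\E(x)&\geq(1-\cos t)\,h-(t-\sin t)\,\varepsilon-N(\psi)\,t^2/2\\
&\geq(0.48-0.001-0.25)\,t^2\cos R>0
\end{align*}

\step{Second case} $0.4<t\leq\pi$. By (\ref{eq:variance}), (\ref{eq:lip}) and $1-\cos t\geq2t^2/\pi^2$,
$$
\E(y)-\E(x)\geq(1-\cos t)\,h-2\varepsilon t\geq t\,(0.08\,h-2\varepsilon)>0
$$

\step{Third case} $t>\pi$. For $z\in B(x^*,R)$, one has $d(y,z)\geq t-\theta>0$. By (\ref{eq:cot}),
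$$
f_z(y)-f_z(x)\geq t\left(\tfrac t2-\theta\right)\geq t\left(\tfrac\pi2-\theta\right)\geq\tfrac2\pi\,t\,\theta\cot\theta
$$
With (\ref{eq:lip}), this gives $\E(y)-\E(x)\geq t\,(2h/\pi-\varepsilon)>0$.\done

\section{Proof of Proposition \ref{prop:convexity}}
Let $\rho=\rho_T\leq\pi/2$, and take $R$, $S$, $\psi$ from Proposition~\ref{prop:concentration}. Denote by $\tau$ the left-hand side of (\ref{eq:tau}), and let $m=P_T(B(x^*,R))$. Then,
$$
\tau\leq1/(100\,\ell)\qquad m\geq0.99\qquad\rho-R\geq\rho/(2\ell)
$$

\step{Proof of (i)} by (\ref{eq:cot}) or by concavity of the cosine, $\cos R\geq1-2R/\pi\geq\rho/(\pi\ell)$. Clearly, $\cos(\pi/4)\geq\rho/(\pi\ell)$ as well. Thus, $N(\psi)\leq\rho/(10\,\ell)\leq\frac12\cos S$. Corollary~\ref{cor:afsari}, applied with the radius $S$, shows that $P_T$ has a unique barycentre $x=\bar x_T$, and that $t=r(x)<\pi/2$.

Suppose $t\geq\rho$. Let $P_0$ be the restriction of $P_T$ to $B(x^*,R)$. Since $x$ minimises $\E_T$, and $f_z(y)\leq f_z(x)+d(x,z)d(x,y)+\frac12d^2(x,y)$, the gradient $G=\nabla\E_0(x)$ satisfies
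$$
|G|\leq\int_{\{r\geq R\}}d(x,z)\,P_T(dz)\leq\int_{\{r\geq R\}}(t+r)\,dP_T\leq t\,\tau
$$
As $h\leq m$, (\ref{eq:centre}) gives $m(\cos R-\cos t)\leq t^2\tau$. On the other hand,
$$
\cos R-\cos t=2\sin\frac{t+R}2\,\sin\frac{t-R}2\geq\frac{2}{\pi^2}\,(t^2-R^2)\geq\frac{2\,t^2}{\pi^2\ell}
$$
This contradicts $\tau\leq1/(100\,\ell)$. Therefore $t<\rho$, which is (\ref{eq:location}).\done

\step{Proof of (ii)} here, $\delta+\rho\leq\pi/2$. Let $x\in B(x^*,\delta)$, and split the integral defining $\E_T$ into three parts.

On $\{r<R\}$, one has $\theta<\delta+R<\pi/2$. By (\ref{eq:hess}) and (\ref{eq:cot}), this part is smooth, with Hessian at least
$$
m\left(1-\tfrac2\pi(\delta+R)\right)\geq0.99\left(\frac2\pi\left(\frac\pi2-\delta-\rho\right)+\frac{\rho}{\pi\ell}\right)
$$
On $\{R\leq r<S\}$, which may be empty, $r<\pi/4$ and $\theta\leq\pi/2+r$. Therefore, $\theta\cot\theta\geq-(\pi/2+r)\tan r\geq-3r$. This part is also smooth, with Hessian at least $-3\rho\tau\geq-0.03\,\rho/\ell$.

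On $\{r\geq S\}$, Lemma~\ref{lem:cut} gives the lower bound $-N(\psi)\geq-0.1\,\rho/\ell$.

Since $0.99/\pi-0.13>1/(2\pi)$, the sum of the three bounds is at least
$$
\frac1\pi\left(\frac\pi2-\delta-\rho\right)+\frac{\rho}{2\pi\ell}
$$
which is (\ref{eq:strong}) for the normalised metric. Both sides of (\ref{eq:strong}) are invariant under rescaling.\done

\section{Proof of Proposition \ref{prop:sharp}}
A compact symmetric space is homogeneous, with parallel curvature tensor and non-negative sectional curvature~\cite{helgason}. Two further facts will be needed.

First, some unit-speed geodesic through $x^*$ has period $2\pi$. If $\kappa<1$, then $\inj\,M=\pi<\pi/\kappa$, and Klingenberg's lemma~\cite{chavel} gives a closed geodesic of length $2\,\inj\,M$. If $\kappa=1$, use Helgason's theorem that a simply-connected irreducible compact symmetric space, with maximum curvature $\kappa^2$, has closed geodesics of length $2\pi/\kappa$ (\cite{helgason}, Chapter VII, Section 11). This applies to a factor of the universal cover, and the geodesic projects to $M$.

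Second, if $M$ is simply-connected, its cut loci coincide with its first conjugate loci~\cite{crittenden}. Then, $\inj\,M=\pi/\kappa$, so $\kappa=1$.

\step{Construction of $U$} put $s=\ell_-$ and $\epsilon=\rho/s$. The assumption on $K$ implies
\begin{equation}\label{eq:s}
s\geq40\qquad K\geq s^3e^{s+20}
\end{equation}
Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=x^*$, and $z_\pm=\gamma(\pm(\rho+6\epsilon))$. For (i) and (ii), let $W=B(z_+,2\epsilon)$. For (iii), let $W=B(z_+,2\epsilon)\cup B(z_-,2\epsilon)$. In either case,
$$
\rho+4\epsilon<r<\rho+8\epsilon\leq0.6\,\pi\qquad\mbox{on } W
$$
Choose a smooth function $Q$ on $M$, with $r^2/2\leq Q\leq r^2$, and $Q=r^2$ on $B(x^*,0.6\,\pi)$. It is obtained by gluing $r^2$, which is smooth on $B(x^*,\pi)$, to a smooth uniform approximation of $3r^2/4$. Choose a smooth $\chi:M\to[0,1]$, supported in $W$ and equal to $1$ on $B(z_+,\epsilon)$. For (iii), take $Q$ and $\chi$ invariant by geodesic symmetry about $x^*$, which exchanges $z_+$ and $z_-$. Define
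$$
U=\tfrac12\left(L-(L-\mu)\chi\right)Q
$$
This function is smooth. It belongs to $\mathcal U(\mu,L)$, because $Q=r^2$ on $W$ and $L\geq2\mu$.

On $B(z_+,\epsilon)$, one has $U/T\leq\frac n2\,s(1+7/s)^2\leq\frac n2(s+16)$. By (\ref{eq:gunther}),
$$
Z\geq\left(\frac{\rho^2e^{-s-15}}{ns^2}\right)^{n/2}
$$
Outside $W$, one has $U/T\geq nKs\,r^2/(4\rho^2)$. Apply (\ref{eq:bishop}) without its exponential factor. The Gaussian distribution which appears has mean norm at most $\rho\,(2/Ks)^{1/2}\leq\rho$, so
$$
\int_{M-W}(1+r/\rho)\,e^{-U/T}d\vol\leq2\left(\frac{4\pi\rho^2}{nKs}\right)^{n/2}
$$
Dividing by $Z$ and using (\ref{eq:s}),
\begin{equation}\label{eq:outside}
\omega:=\int_{M-W}(1+r/\rho)\,dP_T\leq2\left(\frac{4\pi e^{-5}}{s^2}\right)^{n/2}\leq\frac1{4s^2}
\end{equation}
In particular, $P_T(W)\geq1-\omega\geq1/2$.

\step{Proof of (i)} take any $\gamma$, and let $r(x)\leq\rho$. For $z\in W$, $d(x,z)\geq4\epsilon$ and $d(z_+,z)\leq2\epsilon$, so $f_z(x)-f_z(z_+)\geq6\epsilon^2$. For any $z$, since $r(z_+)\leq1.15\,\rho$,
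$$
f_z(x)-f_z(z_+)\geq-d(x,z_+)\,d(z_+,z)\geq-3\rho^2(1+r(z)/\rho)
$$
By (\ref{eq:outside}), $\E_T(x)-\E_T(z_+)\geq3\epsilon^2-3\rho^2\omega>0$. Thus, $x$ is not a barycentre.\done

\step{Proof of (ii)} choose $\gamma$, and a parallel unit vector field $E$ orthogonal to $\dot\gamma$, such that $\dot\gamma$ and $E$ span planes of curvature $1$. Let $\delta=\pi/2-\rho$, and $x=\gamma(-\delta')$ where $\max\{0,\delta-\epsilon\}\leq\delta'<\delta$. For $z$ outside the cut locus of $x$, put
$$
v=\Exp_x^{-1}(z)\qquad\xi(z)=\langle v,\dot\gamma\rangle\qquad H(z)=\nabla^2f_z(x)(E,E)
$$
Let $\mathcal R_v$ be the Jacobi curvature operator of $v$. Its spectrum lies in $[0,\pi^2)$, as there is no conjugate point up to $z$. The Jacobi equation has constant coefficients in a parallel frame, and solving it gives $\nabla^2f_z(x)=\Phi(\mathcal R_v)$, where $\Phi(t)=\sqrt t\cot\sqrt t$ (this formula is also used in~\cite{sm}). The function $\Phi$ is decreasing and concave on $[0,\pi^2)$, since its non-constant Taylor coefficients are negative.

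Now, $0\leq\mathcal R_E\leq1$ and $\langle\mathcal R_E\dot\gamma,\dot\gamma\rangle=1$, so $\dot\gamma$ is an eigenvector of $\mathcal R_E$ with eigenvalue $1$. Hence, $\langle\mathcal R_vE,E\rangle=\langle\mathcal R_Ev,v\rangle\geq\xi^2$. By Jensen's inequality and (\ref{eq:cot}),
\begin{equation}\label{eq:H}
H\leq\Phi(\xi^2)\leq\min\left\{1,\tfrac\pi2\left(\tfrac\pi2-\xi\right)\right\}
\end{equation}
By Rauch's theorem, $|\nabla\xi|\leq0.6\,\pi/\sin(0.6\,\pi)<2$ on $B(x,0.6\,\pi)$. This ball contains $W$ and $B(x^*,\pi/10)$. As $\xi(z_+)\geq\pi/2+5\epsilon$, it follows that $\xi\geq\pi/2+\epsilon$ on $W$, where (\ref{eq:H}) gives $H\leq-\epsilon$. As $\xi(x^*)\geq\pi/2-\rho-\epsilon$, it follows that
$$
H\leq\tfrac\pi2(\rho+\epsilon+2r)\leq4(\rho+r)\qquad\mbox{on } B(x^*,\pi/10)
$$
The bound $H\leq4(\rho+r)$ also holds outside this ball, because $H\leq1$. By (\ref{eq:outside}),
$$
\int H\,dP_T\leq-\epsilon/2+4\rho\,\omega<0
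$$
In non-negative curvature, the second difference quotients of $f_z$ along a unit-speed geodesic are at most $1$. Fatou's lemma therefore applies, and gives
$$
\limsup_{t\to0}\frac{\E_T(\Exp_x(tE))+\E_T(\Exp_x(-tE))-2\,\E_T(x)}{t^2}\leq\int H\,dP_T<0
$$
Since $x\in B(x^*,\delta)$, the function $\E_T$ is not convex on this ball.\done

\step{Proof of (iii)} here, $\rho=\pi/2$. Choose $\gamma$ with period $2\pi$, and let $y=\gamma(\pi)=\gamma(-\pi)$. For $z\in W$, $d(x^*,z)\geq\pi/2+4\epsilon$ and $d(y,z)\leq\pi/2-4\epsilon$. Thus, $f_z(x^*)-f_z(y)\geq4\pi\epsilon=2\pi^2/s$. For any $z$, $d(y,z)\leq\pi+r(z)$, so $f_z(x^*)-f_z(y)\geq-\frac{\pi^2}2(1+r(z)/\rho)$. By (\ref{eq:outside}),
$$
\E_T(x^*)-\E_T(y)\geq\pi^2/s-\pi^2\omega/2>0
$$
and $x^*$ is not a barycentre of $P_T$.

Suppose $P_{T'}$ had a unique barycentre $\bar x_{T'}$ for every $T'\in(0,T]$. Since $M$ is compact and $\E_{T'}(x)$ is continuous in $(T',x)$, the path $T'\mapsto\bar x_{T'}$ would be continuous. By uniqueness, it would consist of fixed points of the geodesic symmetry about $x^*$. By (\ref{eq:location}), it would tend to $x^*$ as $T'\to0$. But $x^*$ is an isolated fixed point, so the path would be constant, and $\bar x_T=x^*$. This is a contradiction.\done

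\section{Proof of Proposition \ref{prop:main}}
\textbf{Proof of (i)\,:} by Proposition~\ref{prop:convexity}, the barycentre is unique, and $\bar x_T=\Exp_{x^*}(v)$ with $|v|<\rc$. Let $g$ be an isometry which fixes $x^*$ and preserves $U$. Then $g$ preserves $P_T$, so it fixes $\bar x_T$. This means $\Exp_{x^*}(dg\cdot v)=\Exp_{x^*}(v)$, and $dg\cdot v=v$ follows since $|v|<\inj\,M$. By the symmetry assumption, $v=0$.\done

\step{Proof of (ii)} the lower bound on $T_c$ is (i), and the upper bound is (iii) of Proposition~\ref{prop:sharp}. For $k=1$, both $\ell$ and $\ell_-$ depend only on $K$, and are equal to $\log K+O(\log\log K)$. This gives (\ref{eq:critical}).\done

\end{document}
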